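# A Nullity Formula for Blind Inverse Problems: A Short Proof of the Morse–Bott Recovery Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Pauwels and Weiss showed that, for a blind inverse problem with a Morse–Bott image potential, the Hessian of the negative log-posterior at the ground truth is positive definite exactly when three geometric conditions hold. We give a shorter proof under the same hypotheses. Each condition says that a certain subspace is trivial, and we show that the dimensions of these three subspaces add up to the nullity of the Hessian. This takes one Taylor expansion and one use of the rank–nullity theorem, and it gives necessity and sufficiency together. No auxiliary lemma, matrix factorization or case distinction is needed. We also recover the accompanying stability results, including the explicit Jacobians, without inverting a block matrix.

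## 1. Introduction

Let $A(\theta)\in\mathbb R^{M\times N}$ be a matrix depending on a parameter $\theta\in\mathbb R^P$. In a blind inverse problem, both the image $\bar x\in\mathbb R^N$ and the parameter $\bar\theta$ are unknown, and the data are

$$y=A(\bar\theta)\bar x+b, \tag{1.1}$$

with a noise term $b$. Deblurring with an unknown point spread function is the standard example.

For white Gaussian noise of variance $\sigma^2>0$, an image prior proportional to $e^{-q}$ and a flat prior on $\theta$, maximum a posteriori estimation minimizes

$$L(x,\theta;y)=\frac1{2\sigma^2}\|A(\theta)x-y\|^2+q(x). \tag{1.2}$$

The function $q$ is the *potential*.

Earlier guarantees address identifiability in bilinear models [5] and local convergence for quadratic potentials [3]. More recently, basins of attraction have been estimated for separable least squares [7]. Nguyen, Pauwels and Weiss [8] treat nonconvex potentials whose critical points locally form a manifold, a model motivated by diffusion priors. Their main result [8, Theorem 3.4] characterizes positive definiteness of the Hessian of $L$ at the ground truth by three conditions. Stable local recovery follows [8, Corollary 3.5].

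The only proof of this theorem that we know of is the original one [8, Appendix C]. It computes the gradient and the four blocks of the Hessian, and then appeals to a lemma on block matrices. That lemma is proved by building a Gram factorization from a matrix square root, establishing sufficiency, and constructing a null vector for each of the three ways in which the conditions can fail.

**Contributions.** We start from the following question: *are the three conditions the three terms of a single identity?* They are, and this shortens the argument.

- We prove a *nullity formula*, (3.1) below, which contains both directions of [8, Theorem 3.4]. It also counts the degenerate directions when the conditions fail. The whole proof is in Appendix A.1.
- We obtain the *stability statements* [8, Theorem 3.2 and Corollary 3.5] from the same Taylor expansion. As in [8], these use the implicit function theorem, but one substitution replaces the block inversion formula.

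The tools are classical, and Remark 3.5 gives their origins. Our contribution is the shorter route.

## 2. The Morse–Bott Setting

We use the following notions from [8].

**Definition 2.1 (Morse–Bott and second order critical points).** Let $q:\mathbb R^N\to\mathbb R$ be $\mathcal C^2$, with $\nabla q(\bar x)=0$.

1. The potential is *locally Morse–Bott* at $\bar x$ if its critical points near $\bar x$ form a smooth submanifold $\mathcal M$ with $T_{\bar x}\mathcal M=\ker\nabla^2q(\bar x)$.
2. The point $\bar x$ is a *second order critical point* if $\nabla^2q(\bar x)\succeq0$.

Our hypotheses are those of [8, Theorem 3.4].

**Hypothesis 2.2.** The maps $\theta\mapsto A(\theta)$ and $q$ are $\mathcal C^2$, and $\bar y=A(\bar\theta)\bar x$. The point $\bar x$ is a second order critical point of $q$, at which $q$ is locally Morse–Bott with critical submanifold $\mathcal M$.

We abbreviate

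$$\bar A=A(\bar\theta),\qquad J=\frac{\partial}{\partial\theta}\big(A(\theta)\bar x\big)\Big|_{\theta=\bar\theta},\qquad D=\nabla^2q(\bar x),\qquad T=T_{\bar x}\mathcal M .$$

Thus $D\succeq0$ and $\ker D=T$. The Hessian at the ground truth and its blocks are written

$$\bar H=\nabla^2_{x,\theta}L(\bar x,\bar\theta;\bar y)=\begin{pmatrix}\bar H_{xx}&\bar H_{x\theta}\\ \bar H_{\theta x}&\bar H_{\theta\theta}\end{pmatrix}.$$

## 3. Recovery Guarantees from a Dimension Count

This section states the results, beginning with a known operator. All proofs are in Appendix A.

### 3.1. Known operator

When $P=0$, there is no parameter and $A=\bar A$ is fixed.

**Theorem 3.1 (Non-blind recovery [8, Theorem 3.2]).** *Assume Hypothesis 2.2 with $P=0$, and let $T\cap\ker A=\{0\}$. Then $\nabla_xL(\bar x;\bar y)=0$ and $\mu=\lambda_{\min}(\bar H)>0$. There are neighborhoods $U$ of $\bar x$ and $V$ of $\bar y$ such that, for each $y\in V$, the function $L(\cdot\,;y)$ has exactly one local minimizer $x(y)$ in $U$. It is a $\mathcal C^1$ function of $y$, and*

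$$\|x(y)-\bar x\|\le\frac{\|A\|}{\mu\sigma^2}\,\|y-\bar y\|+o(\|y-\bar y\|).$$

### 3.2. Unknown operator

The next statement is [8, Theorem 3.4], strengthened by the identity (3.1).

**Theorem 3.2 (Nullity formula and blind recovery conditions).** *Under Hypothesis 2.2, we have $\nabla_{x,\theta}L(\bar x,\bar\theta;\bar y)=0$, $\bar H\succeq0$, and*

$$\dim\ker\bar H=\dim(T\cap\ker\bar A)+\dim\ker J+\dim(\bar AT\cap\operatorname{Im}J). \tag{3.1}$$

*In particular, $\bar H$ is positive definite if and only if*

1. $T\cap\ker\bar A=\{0\}$,
2. $\ker J=\{0\}$,
3. $\bar AT\cap\operatorname{Im}J=\{0\}$.

**Corollary 3.3 (Stability [8, Corollary 3.5]).** *Assume Hypothesis 2.2 and conditions 1–3. There are neighborhoods $U$ of $(\bar x,\bar\theta)$ and $V$ of $\bar y$ with the following properties.*

*(a) For each $y\in V$, the function $L(\cdot,\cdot\,;y)$ has exactly one local minimizer $(x(y),\theta(y))$ in $U$.*

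*(b) This minimizer is a $\mathcal C^1$ function of $y$.*

*(c) As $b\to0$,*

$$x(\bar y+b)=\bar x+\mathrm{Jac}_x\,b+o(\|b\|),\qquad \theta(\bar y+b)=\bar\theta+\mathrm{Jac}_\theta\,b+o(\|b\|),$$

*where, with $S_x=\bar H_{xx}-\bar H_{x\theta}\bar H_{\theta\theta}^{-1}\bar H_{\theta x}$,*

$$\mathrm{Jac}_x=\sigma^{-2}S_x^{-1}\big(\bar A^\top-\bar H_{x\theta}\bar H_{\theta\theta}^{-1}J^\top\big), \tag{3.2}$$

$$\mathrm{Jac}_\theta=\bar H_{\theta\theta}^{-1}\big(\sigma^{-2}J^\top-\bar H_{\theta x}\,\mathrm{Jac}_x\big). \tag{3.3}$$

Inserting (3.2) into (3.3) gives the expanded expression printed in [8].

**Remark 3.4 (Comparison with the original proof).** Both proofs pass through the linear system $u\in T$, $\bar Au+Jv=0$. They differ in how they reach it and how they use it.

| Task | In [8] | Here |
|---|---|---|
| Derivatives of $L$ | Compute the gradient, differentiate it in $(x,\theta)$, then differentiate the optimality equation in $y$ | Square the linearized residual once |
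| Kernel of $\bar H$ | Matrix square root and Gram factorization | Read off the zeros of the quadratic form |
| Equivalence with conditions 1–3 | One sufficiency argument and three necessity cases | Rank–nullity for one map |
| Jacobians | Block inversion formula, then multiplication and regrouping | One substitution |

**Remark 3.5 (Connections to least squares and rank identities).** At a zero residual, the Hessian of a least squares term depends only on the linearized residual. This is the familiar observation behind the Gauss–Newton method [9, Chapter 10]. The linearization $\bar Au+Jv$ also appears in [8, Section 3.3], as an informal explanation of condition 3.

The map to which we apply rank–nullity is adapted from the textbook proof of Grassmann's formula for the dimension of a sum of subspaces. Closely related rank identities for partitioned matrices are given by Marsaglia and Styan [6], and conditions on kernels and ranges of the same type govern the invertibility of saddle-point matrices [1, 2]. We do not rely on any of these results.

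### 3.3. Reading the Three Terms

The proof identifies $\ker\bar H$ with the perturbations $(u,v)$ that are tangent to $\mathcal M\times\mathbb R^P$ and leave the data unchanged to first order. The first term of (3.1) counts the image perturbations that are invisible by themselves, and the second counts the parameter perturbations that are invisible by themselves. The third counts the changes in the data that either unknown can produce, and that can therefore cancel.

No term is redundant. Take $M=N=P=1$, $q=0$ and $A(\theta)=\theta$, so that $T=\mathbb R$, $\bar A=\bar\theta$ and $J=\bar x$. At $(\bar x,\bar\theta)=(1,0)$, $(0,1)$ and $(1,1)$, the right-hand side of (3.1) reads $1+0+0$, $0+1+0$ and $0+0+1$, respectively.

## 4. Conclusion

The three recovery conditions of [8] are necessary and sufficient because the corresponding dimensions sum to the nullity of the Hessian. This identity and the sensitivity formulas both come from the quadratic Taylor polynomial of $L$ at the ground truth. As in [8], the conclusions are local and say nothing about the global minimizers of $L$.

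## Appendix A. Proofs

### A.1. Proof of Theorem 3.2

*Proof.* For small $w=(u,v,b)$, the residual $A(\bar\theta+v)(\bar x+u)-(\bar y+b)$ equals $\bar Au+Jv-b+o(\|w\|)$. Taking its squared norm and using $\nabla q(\bar x)=0$, we obtain the Taylor expansion of the $\mathcal C^2$ function $L$:

$$L(\bar x+u,\bar\theta+v;\bar y+b)=q(\bar x)+\frac1{2\sigma^2}\|\bar Au+Jv-b\|^2+\frac12\langle Du,u\rangle+o(\|w\|^2). \tag{A.1}$$

Set $b=0$. There is no linear term, so the gradient vanishes, and $\bar H$ is the matrix of the form $\sigma^{-2}\|\bar Au+Jv\|^2+\langle Du,u\rangle$. Both summands are nonnegative, so $\bar H\succeq0$.

A nonnegative quadratic form vanishes exactly on the kernel of its matrix, since each of its zeros is a minimizer and hence a critical point. Applied to $\bar H$ and to $D$, this gives

$$\ker\bar H=\{(u,v)\in T\times\mathbb R^P:\ \bar Au=-Jv\}.$$

Send each pair in this space to the common value $\bar Au=-Jv$. The pairs sent to zero form $(T\cap\ker\bar A)\times\ker J$, and the values attained form $\bar AT\cap\operatorname{Im}J$. Rank–nullity for this linear map is (3.1).

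Finally, $\bar H\succeq0$ is positive definite if and only if its nullity is zero, that is, if and only if all three terms on the right of (3.1) vanish. ∎

### A.2. Proof of Corollary 3.3

We use the implicit function theorem in the following standard form (see [10, Theorem 9.28]). Let $G(z,y)$ be $\mathcal C^1$, with $G(\bar z,\bar y)=0$ and $\partial_zG(\bar z,\bar y)$ invertible. Then $(\bar z,\bar y)$ has arbitrarily small open neighborhoods $U\times V$ in which the zeros of $G$ form the graph of a $\mathcal C^1$ map $z:V\to U$. Its derivative satisfies $\partial_zG(\bar z,\bar y)\,z'(\bar y)=-\partial_yG(\bar z,\bar y)$.

*Proof.* By Theorem 3.2, this applies to $G=\nabla_{x,\theta}L$ with $z=(x,\theta)$. Choose $U\times V$ so small that $\nabla^2_{x,\theta}L\succ0$ on it. For $y\in V$, the critical points of $L(\cdot,\cdot\,;y)$ in $U$ are then exactly its local minimizers in $U$. This proves (a), (b) and the existence of the expansions in (c).

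By (A.1), the derivatives of $\nabla_xL$ and $\nabla_\theta L$ with respect to $y$ at the ground truth are $-\sigma^{-2}\bar A^\top$ and $-\sigma^{-2}J^\top$. Hence

$$\bar H_{xx}\mathrm{Jac}_x+\bar H_{x\theta}\mathrm{Jac}_\theta=\sigma^{-2}\bar A^\top,\qquad \bar H_{\theta x}\mathrm{Jac}_x+\bar H_{\theta\theta}\mathrm{Jac}_\theta=\sigma^{-2}J^\top .$$

Since $\bar H_{\theta\theta}\succ0$, the second equation is equivalent to (3.3). Substitution turns the first into

$$S_x\,\mathrm{Jac}_x=\sigma^{-2}\big(\bar A^\top-\bar H_{x\theta}\bar H_{\theta\theta}^{-1}J^\top\big).$$

The system has a unique solution because $\bar H$ is invertible. Therefore $S_x$ is invertible, and (3.2) follows. ∎

### A.3. Proof of Theorem 3.1

*Proof.* Take $P=0$ above. Conditions 2 and 3 hold trivially and all terms involving $\theta$ disappear. Thus $\bar H\succ0$ and $\mathrm{Jac}_x=\sigma^{-2}\bar H^{-1}A^\top$, whose norm is at most $\|A\|/(\mu\sigma^2)$. ∎

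## References

[1] F. P. A. Beik, C. Greif and M. Trummer, *On the invertibility of matrices with a double saddle-point structure*, arXiv:2404.17168, 2024.

[2] S. Bradley and C. Greif, *Classification of double saddle-point systems*, arXiv:2605.14157, 2026.

[3] M. I. Español and G. Jeronimo, *Convergence analysis of a variable projection method for regularized separable nonlinear inverse problems*, arXiv:2402.08568, 2024.

[4] G. H. Golub and V. Pereyra, *The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate*, SIAM J. Numer. Anal., 10 (1973), pp. 413–432. (Origin of the variable projection method studied in [3, 7].)

[5] M. Kech and F. Krahmer, *Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems*, SIAM J. Appl. Algebra Geom., 1 (2017), pp. 20–37.

[6] G. Marsaglia and G. P. H. Styan, *Equalities and inequalities for ranks of matrices*, Linear Multilinear Algebra, 2 (1974), pp. 269–292.

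[7] S. Michelena, M. Ferreira Da Costa and J. Picheral, *Local geometry of least squares for unmixing signals with parameter-dependent dictionaries*, arXiv:2605.00585, 2026.

[8] M.-H. Nguyen, E. Pauwels and P. Weiss, *A Morse-Bott framework for blind inverse problems: Local recovery guarantees and the failure of the MAP*, arXiv:2508.02923, 2025.

[9] J. Nocedal and S. J. Wright, *Numerical Optimization*, 2nd ed., Springer, 2006.

[10] W. Rudin, *Principles of Mathematical Analysis*, 3rd ed., McGraw–Hill, 1976.
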